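# How Many Feedback Rounds Does Best Beam Identification Need? Tight Bounds for Batched Unimodal Bandits with a Minimum Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**— The UB3 algorithm of Ghosh, Hanawal and Zlatanov identifies the best of $K$ beams from $T$ pilots when the mean rewards are unimodal and neighbouring means differ by at least $\Delta$. Its error exponent is independent of $K$, and it uses order $\log K$ batches of pilots. We determine how far the number of batches can be reduced in this bandit model, under unit-variance Gaussian noise. For every $K$, $T$, $\Delta$ and number of batches $r$, we give upper and lower bounds on the minimax error probability that agree up to universal factors in the budget and in the probability. The optimal error exponent is of order $\Delta^2K^{-2/(3^r-1)}$. Hence $\log_3\log K+O(1)$ batches are necessary and sufficient for an exponent independent of $K$. For each fixed $r$, we also determine the leading constant of the exponent as $K\to\infty$, through a variational formula. For two batches it lies between $0.118$ and $0.121$.

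**Index Terms**— beam alignment, unimodal bandits, pure exploration, batched feedback, error exponents

## I. INTRODUCTION

A millimeter wave (mmWave) transmitter has to select a narrow beam before it sends data. It does so by spending pilots on candidate beams and comparing the received signal strengths. The search is more efficient when later pilots depend on earlier measurements. Each such adaptation, however, requires the measurements to be reported or processed, so the number of adaptation rounds is a resource alongside the number of pilots.

Ghosh, Hanawal and Zlatanov [1] model the search as a fixed-budget unimodal bandit with a minimum gap $\Delta$ between neighbouring means. Their algorithm UB3 errs with probability $O(\log K\,e^{-cT\Delta^2})$, and they support its $K$-free exponent with a $K$-free lower bound. UB3 discards a third of the beams per batch and therefore needs about $\log_{3/2}K$ batches. We ask how many of these batches are needed, and what is lost with fewer.

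Our results concern this minimum-gap class with unit-variance Gaussian noise.

- We characterize the minimax error probability for every $K$, $T$, $\Delta$ and number of batches $r$, up to universal factors in the budget and in the probability. The algorithm does not know $\Delta$, and the lower bound allows adaptive batch sizes.
- We show that the optimal exponent is of order $\Delta^2K^{-2/(3^r-1)}$. One, two, three and four batches lose factors of order $K$, $K^{1/4}$, $K^{1/13}$ and $K^{1/40}$.
- We deduce that $\log_3\log K+O(1)$ batches are necessary and sufficient for a $K$-free exponent. If $\Delta$ is known, $O(\varepsilon^{-3/2})$ more batches recover a fraction $1-\varepsilon$ of the best fully sequential exponent.
- For fixed $r$ and known $\Delta$, we find the exact leading constant of the exponent as $K\to\infty$.

### A. Related Work

Line search for unimodal bandits appears in [3], and [1], [2] develop its fixed-budget form. The noisy binary search of [4], applied to differences of neighbouring arms, also gives a $K$-free exponent with order $\log K$ rounds. Instance-dependent fixed-confidence guarantees are given in [5] and converted to fixed budget in [6]. These works do not constrain the number of batches.

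Unimodal search with simultaneous noiseless evaluations is classical [7], [8], and our elimination step comes from there. For unstructured bandits, order $\log\log T$ batches give minimax regret [9], [10], and identification in few rounds is studied in [11]. Cube-root gains per stage also arise in two-stage isotonic estimation [12], and our schedule rests on the same scaling.

Charging each hypothesis for the noise needed to explain the data goes back to feedback coding [13]. Batch-by-batch large-deviation games, and the use of stored samples to imitate a sequential rule, appear in [14]. We know of no earlier lower bound on the number of batches for the model of [1], or of a sharp constant for its batched exponent.

Section II gives the model and Section III the algorithm. Section IV states the bounds, Section V illustrates them, and Section VI concludes. The Appendix contains the proofs.

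## II. SYSTEM MODEL

There are $K\ge2$ beams, also called arms, with means $\mu_1,\dots,\mu_K$. The class $\mathcal U(K,\Delta)$ consists of the vectors that have a peak $k^*$ with

$$\mu_{y+1}-\mu_y\ge\Delta\quad(y<k^*),\qquad \mu_y-\mu_{y+1}\ge\Delta\quad(y\ge k^*).$$

Pulling arm $y$ returns $\mu_y$ plus independent standard Gaussian noise. Theorem 1 and the achievability part of Theorem 3 need only 1-sub-Gaussian noise, which is the assumption in [1]. Our lower bounds concern the class $\mathcal U(K,\Delta)$ and not a particular antenna pattern. Logarithms are natural unless a base is shown.

## III. PROBLEM FORMULATION AND PROPOSED ALGORITHM

### A. Problem Formulation

An $r$-batch policy makes at most $T\ge1$ pulls in at most $r$ batches and then outputs an arm $\hat k$. The budget $T$ is $\alpha n$ in [1]. The size and contents of a batch may depend on earlier batches and on private randomness. Define

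$$M_r(K,T,\Delta)=\inf_{\text{policies}}\ \sup_{\mu\in\mathcal U(K,\Delta)}\Pr(\hat k\ne k^*),\qquad E_r(K)=\liminf_{T\to\infty}\frac{-\log M_r(K,T,\Delta)}{T\Delta^2}.$$

Let $\bar E_r(K)$ be the corresponding upper limit, and let $E_\infty(K)$ be the lower limit with no restriction on batches. Here $\Delta>0$ is fixed and omitted from the notation.

Put

$$a_i=\frac{3^i-1}{2},\qquad\text{so that}\qquad a_0=0,\quad a_i=3a_{i-1}+1.$$

For $t>0$, let $G_0(t)=K$ and $G_m(t)=K(1+t/m)^{-m}$ for $m\ge1$. Roughly, $G_m$ counts the arms that remain after $m$ noiseless batches. The *effective budget* is

$$n_r(K,t)=\begin{cases}t\,\min\limits_{1\le j\le r}G_{r-j}(t)^{-1/a_j},&G_r(t)\le1,\\[4pt]0,&G_r(t)>1.\end{cases}\tag{1}$$

Taking $j=r$, and noting that $G_m(t)<1$ for $m\ge1$ and $t\ge K$, we get

$$n_r(K,t)\le tK^{-1/a_r},\quad\text{with equality when }t\ge K.\tag{2}$$

### B. Proposed Algorithm

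Let $t=T/80$ and $n=n_r(K,t)$. If $n=0$, output any arm. Otherwise put

$$\Lambda=\lceil t/n\rceil\ge2,\qquad g_i=2\Lambda^{3^{i-1}}.$$

Let $j$ be the least index in $\{0,\dots,r-1\}$ with $g_{j+1}\ge1+t/(r-j)$, or $j=r$ if there is none. Set

$$q_i=\begin{cases}g_i,&i\le j,\\ \lceil1+t/(r-j)\rceil,&j<i\le r,\end{cases}\qquad d_1=1,\qquad d_{i+1}=q_id_i.$$

Let $R$ be the least index with $d_{R+1}\ge K$. Batches are indexed backwards, so $i=1$ is the last.

> **ALGO 1: Cubic Grid Search (CGS)**
>
> 1. Input: $K$, $T$, $r$. Set $I=\{1,\dots,K\}$.
> 2. For $i=R,R-1,\dots,1$:
>    - Form a grid from the first arm of $I$ and every $d_i$-th arm of $I$ after it.
>    - Pull each grid arm $N_i=\lceil4in/d_i^2\rceil$ times.
>    - Keep in $I$ only the arms at distance less than $d_i$ from the grid arm with the largest empirical mean.
> 3. Output the remaining arm.

**Remark 1.** Resolving a grid of spacing $d$ takes of order $1/(d\Delta)^2$ pulls per grid point. A fixed number of pulls therefore covers an interval of length proportional to $d^3$. This is the source of the base $3$. The gain stops once each grid point needs only one pull, and the minimum in (1) accounts for this change.

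## IV. BOUNDS ON THE ERROR PROBABILITY

### A. Upper Bound for CGS

**Theorem 1.** *CGS uses at most $r$ batches and $T$ pulls. For every $\Delta>0$ and $\mu\in\mathcal U(K,\Delta)$, under 1-sub-Gaussian noise,*

$$\Pr(\hat k\ne k^*)\le4\exp\{-\Delta^2\,n_r(K,T/80)\}.$$

**Proof.** See Appendix A. ∎

### B. Lower Bound for Batched Policies

**Theorem 2.** *For all $K\ge2$, $r\ge1$, $T\ge1$ and $\Delta>0$,*

$$M_r(K,T,\Delta)\ge\tfrac18\exp\{-\Delta^2\,n_r(K,80T)\}.$$

*This holds even if the means are known to be a unimodal rearrangement of $0,-\Delta,\dots,-(K-1)\Delta$.*

**Proof.** See Appendix B. ∎

**Corollary 1 (Optimal budget).** *Let $0<\delta\le1/16$ and $n=\Delta^{-2}\log(1/\delta)$. Up to universal factors, the least $T$ with $M_r(K,T,\Delta)\le\delta$ equals the least $t$ such that*

$$(t/n)^{a_j}\ge G_{r-j}(t)\qquad\text{for all }0\le j\le r.\tag{3}$$

*For $r=2$, this budget is of order $\sqrt K+\sqrt{nK}+nK^{1/4}$.*

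**Corollary 2 (Number of batches).** *For all $K\ge2$ and $r\ge1$,*

$$\tfrac1{80}K^{-1/a_r}\le E_r(K)\le\bar E_r(K)\le80K^{-1/a_r}.$$

*Let $r_0=\lceil\log_3(1+2\log_2K)\rceil$ and $c,\varepsilon\in(0,1)$.*

1. *If $\bar E_r(K)\ge c$, then $r\ge\log_3\log K-\log_3\log(80/c)$.*
2. *With $r_0$ batches and $T\ge80K$, CGS errs with probability at most $4e^{-T\Delta^2/160}$.*
3. *For a universal $C$, if $r\ge r_0+C\varepsilon^{-3/2}$, then $E_r(K)\ge(1-\varepsilon)E_\infty(K)$.*

**Proof.** See Appendix C for both corollaries. ∎

### C. The Sharp Constant

The constant depends on how many peak locations a single observed curve can leave plausible. For $0\le x\le\ell$, let $\mathcal H_x$ be the set of bounded functions $f$ on $[0,\ell]$ such that $f(t)-t$ is nondecreasing on $(0,x)$ and $f(t)+t$ is nonincreasing on $(x,\ell)$. For bounded measurable $\nu$ on $[0,\ell]$ and $p\ge1$, define

$$c_\nu(x)=\frac12\inf_{f\in\mathcal H_x}\|\nu-f\|_2^2,\qquad \kappa_p=\sup_{\ell,\nu}\int_0^\ell\big(1-c_\nu(x)\big)_+^p\,dx.$$

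We show in Appendix D that $0<\kappa_p<3$. Put

$$\gamma_1=\frac14,\qquad \gamma_i=\Big(\frac{\gamma_{i-1}}{\kappa_p}\Big)^3\frac{(3p)^{3p}}{(3p+1)^{3p+1}}\quad\text{with }p=a_{i-1}.\tag{4}$$

**Theorem 3.** *For every fixed $r\ge1$ and $\Delta>0$,*

$$\lim_{K\to\infty}K^{1/a_r}E_r(K)=\lim_{K\to\infty}K^{1/a_r}\bar E_r(K)=\gamma_r^{1/a_r}.$$

*Moreover, $4800\le1/\gamma_2\le5120$.*

**Proof.** See Appendix D. ∎

**Remark 2.** The policy behind Theorem 3 uses $\Delta$. It spreads about a fraction $1/a_r$ of the budget uniformly in its first batch. With $i$ batches left, it samples near each arm roughly in proportion to the $a_i$-th power of the evidence still needed to reject that arm.

## V. NUMERICAL ILLUSTRATION

Table I evaluates the loss factor $K^{1/a_r}$ of Corollary 2. The entries come from the formula and omit universal constants.

**TABLE I:** Loss factor in the exponent with $r$ batches

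| $K$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ | Batches used by UB3 |
|---|---|---|---|---|---|
| 128 | 128 | 3.36 | 1.45 | 1.13 | about 10 |
| 4096 | 4096 | 8 | 1.90 | 1.23 | about 19 |

With four batches the factor is at most $2$ for every $K\le2^{40}$. Theorem 3 gives $E_1(K)\sim1/(4K)$ and $E_2(K)\sim cK^{-1/4}$ with $0.118<c<0.121$.

## VI. CONCLUSION

In the minimum-gap unimodal model, the $\log K$ batches of UB3 can be reduced to $\log_3\log K+O(1)$ while keeping a $K$-free exponent, and no further. With a fixed number of batches, the exponent decays as a power of $K$, with the leading constant given by (4). We have not found closed forms for the $\kappa_p$, and the factor $80$ in the finite-budget bounds is not optimized.

## APPENDIX

### A. Proof of Theorem 1

Assume $n>0$, since the bound is otherwise trivial. By (1), the inequalities (3) hold. Their two extreme cases give $t\ge\log K$ and $t>n$, so $\Lambda\le2t/n$.

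**Step 1: Batches.** Since $g_1\cdots g_j=2^j\Lambda^{a_j}$, (3) gives $q_1\cdots q_r\ge K$. Hence $R\le r$. Every $q_i$ is at least $2$, so also $R\le\lceil\log_2K\rceil\le3t$.

**Step 2: Pulls.** Before batch $i$ we have $|I|\le2d_{i+1}$, so the grid has at most $2q_i$ arms.

If $j\ge1$, the minimality of $j$ gives $4\le g_j<1+t$. Thus $\sum_{i\le j}g_i\le2g_j\le4t$. Also $\sum_{j<i\le R}q_i\le2R+t\le7t$.

For $i\le j+1$ we have $d_i=2^{i-1}\Lambda^{a_{i-1}}$, and therefore $g_i/d_i^2=8\Lambda4^{-i}$. For $i>j$ we have $q_i\le g_{j+1}$, and $d_i$ at least doubles at each step. Hence $q_i/d_i^2\le8\Lambda4^{-i}$ for all $i$. The number of pulls is at most

$$\sum_{i\le R}2q_i\Big(1+\frac{4in}{d_i^2}\Big)\le22t+64n\Lambda\sum_{i\ge1}i4^{-i}\le22t+\frac{512}9t<T.$$

**Step 3: Error.** Suppose $k^*\in I$ before batch $i$ and is then discarded. The winning grid arm $y$ satisfies $|y-k^*|\ge d_i$. Let $z$ be the grid arm closest to $k^*$ on the same side as $y$, allowing $z=k^*$. Then $|y-z|=ud_i$ for an integer $u\ge1$, and $\mu_z-\mu_y\ge ud_i\Delta$.

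Put $b=e^{-n\Delta^2}$. The empirical mean of this $y$ reaches that of $z$ with probability at most $\exp(-N_iu^2d_i^2\Delta^2/4)\le b^{iu^2}$. Summing over both sides, over $u$ and over $i$, and using $iu^2\ge i+u-1$, bounds the error by $2b/(1-b)^2$. This is at most $4b$ when $b\le1/4$. For larger $b$ the claim is trivial. ∎

### B. Proof of Theorem 2

We bound the average error under a prior, so we may assume that the policy is deterministic.

**Step 1: The instances.** Let $K'$ be the largest power of two not exceeding $K$. Draw the peak $k$ uniformly from the first $K'$ arms, and let $B_l$ be the dyadic block of $2^l$ arms containing it.

Give $k$ rank $0$. Give the arms of $B_{l+1}\setminus B_l$ the ranks $2^l,\dots,2^{l+1}-1$, in order of increasing distance from $k$. Give each arm $y>K'$ rank $y-1$. Set $\mu_y=-\Delta\operatorname{rank}(y)$.

Ranks increase strictly away from $k$, so $\mu\in\mathcal U(K,\Delta)$. The means outside $B_l$ depend on $k$ only through $B_l$. The means inside $B_l$ lie in an interval of length less than $2^l\Delta$.

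**Step 2: The first $m$ batches.** Let $C_0=\{1,\dots,K'\}$. Let $C_b$ be the largest dyadic block with $k\in C_b\subseteq C_{b-1}$ that contains no arm pulled in the $b$-th batch. If there is none, put $C_b=\{k\}$.

The possible values of $C_b$ partition $C_{b-1}$, and the law of the batch's rewards is constant as $k$ varies within a part. By induction, $k$ is uniform on $C_b$ given the history and $C_1,\dots,C_b$.

Write $|C_{b-1}|/|C_b|=2^{D_b}$, and let $T_b$ be the size of the batch. If $D_b>l$, then the block containing $k$ at depth $l$ below $C_{b-1}$ contains a pulled arm. Given the past, this has probability at most $\min(1,T_b2^{-l})$. For $T_b\ge1$ and $l_0=\lceil\log_2T_b\rceil$, it follows that

$$\mathbb E[2^{D_b/2}\mid\text{past}]\le2^{l_0/2}+(\sqrt2-1)T_b\sum_{l\ge l_0}2^{-l/2}\le\sqrt{8T_b}.$$

If $T_b=0$, then $D_b=0$. Thus $\prod_{b\le m}\big(2^{D_b}/(1+8T_b)\big)^{1/2}$ has mean at most $1$. By the Markov and AM–GM inequalities, for each $m\ge1$, with probability at least $1/2$,

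$$|C_m|\ge\frac{K}{8(1+8T/m)^m}>G_m(80T).\tag{5}$$

The last step uses Bernoulli's inequality:

$$\Big(\frac{1+80T/m}{1+8T/m}\Big)^m\ge1+\frac{72mT}{m+8T}\ge9.$$

**Step 3: The last $j=r-m\ge1$ batches.** Condition on the first $m$ batches and their blocks, and suppose $S=|C_m|\ge2$. Put

$$\lambda=(S/2)^{1/a_j},\qquad s_i=2^{1+\lfloor a_i\log_2\lambda\rfloor}\quad(0\le i\le j).$$

Then $s_0=2$, $s_j=S$ and $\lambda^{a_i}\le s_i\le2\lambda^{a_i}$. In particular $s_{i-1}^3/s_i\le8/\lambda$.

Let $\mathbb P$ be the true joint law of $k$ and the observations. Define a reference law $\mathbb Q$ with the same prior, as follows. When $i$ batches remain, all arms in the block of size $s_{i-1}$ containing $k$ have mean $-\Delta(s_{i-1}-1)/2$. The other arms keep their true means.

Under $\mathbb Q$, the history before this batch depends on $k$ only through its block of size $s_i$. Each pull therefore lands in the smaller block with conditional probability at most $s_{i-1}/s_i$. Such a pull contributes at most $\Delta^2s_{i-1}^2/8$ to the divergence, and other pulls contribute nothing. By the chain rule,

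$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le T\Delta^2/\lambda.$$

Under $\mathbb Q$, the final history depends on $k$ only through its block of size two, so $\mathbb Q(\hat k\ne k)\ge1/2$. Data processing gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\tfrac12\log\frac1{\mathbb P(\hat k\ne k)}-\log2.$$

Hence

$$\mathbb P(\hat k\ne k)\ge\tfrac14\exp\{-2T\Delta^2(2/S)^{1/a_j}\}.\tag{6}$$

**Step 4: Conclusion.** If $G_r(80T)>1$, then (5) leaves at least two equally likely peaks with probability at least $1/2$. The error is then at least $1/4$.

Otherwise, let $j$ attain the minimum in (1) at $t=80T$, and put $m=r-j$ and $G=G_m(80T)$. Comparison with the term $j=r$ shows that $G>1$. With probability at least $1/2$ we have $S\ge\max(2,G/2)$. This follows from (5) if $m\ge1$, and from $S=K'$ if $m=0$. By (6), the error is at least

$$\tfrac18\exp\{-8T\Delta^2G^{-1/a_j}\}\ge\tfrac18\exp\{-\Delta^2n_r(K,80T)\}.\qquad∎$$

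### C. Proofs of Corollaries 1 and 2

Condition (3) is equivalent to $n_r(K,t)\ge n$. Also $n_r(K,ct)\ge c\,n_r(K,t)$ for $c\ge1$. For $\delta\le1/16$, both $\log(4/\delta)$ and $\log(1/(8\delta))$ are within a factor $4$ of $\log(1/\delta)$. Corollary 1 now follows from Theorems 1 and 2. For $r=2$, condition (3) reads

$$(1+t/2)^2\ge K,\qquad t(1+t)\ge nK,\qquad t\ge nK^{1/4}.$$

The display in Corollary 2 and its parts 1 and 2 follow from the same theorems, (2), and $a_{r_0}\ge\log_2K$. Taking $r=T$ in Theorem 2 also gives $E_\infty(K)\le80$.

For part 3, let $T$ be large. Run CGS with $r_0$ batches and budget $\lfloor\varepsilon T/2\rfloor$. Multiply all spacings and retention radii by $d=\lceil160/\sqrt\varepsilon\rceil$, and leave the $N_i$ unchanged. The pull count in Appendix A is unaffected, and the gaps in its Step 3 grow by a factor $d$. Fewer than $2d$ arms remain, and the peak is lost with probability at most $\exp\{-(80-o(1))T\Delta^2\}$.

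On the remaining interval, simulate a sequential $K$-arm policy that has budget $\lfloor(1-\varepsilon)T\rfloor$ and error at most twice the optimum. Each missing arm is simulated by pulling the last arm of the interval and subtracting the appropriate multiple of $\Delta$.

Each batch tops up a store of unused rewards to $q=\lfloor\varepsilon T/(4d)\rfloor$ per arm, after which $q$ sequential steps can be simulated. This wastes at most $\varepsilon T/2$ pulls and takes at most $\lceil T/q\rceil=O(\varepsilon^{-3/2})$ batches. Adding the two error probabilities proves part 3. ∎

### D. Proof of Theorem 3

We measure means in units of $\Delta$. The minimum gap is then $1$ and the noise variance is $\Delta^{-2}$.

**Step 1: Properties of $c_\nu$.**

(F1) The constraints on the two sides of $x$ are separate. So $c_\nu$ is the sum of a nondecreasing and a nonincreasing function, both bounded and nonnegative.

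(F2) Truncating $f(t)-t$ on the left and $f(t)+t$ on the right shows that the infimum may be restricted to $|f|\le\|\nu\|_\infty+2\ell$.

(F3) If $f\in\mathcal H_x$, $\tilde f\in\mathcal H_y$ and $x<y$, then $\tilde f-f$ grows at rate at least $2$ on $(x,y)$. Writing its variance in terms of pairwise differences gives $\|f-\tilde f\|_2^2\ge(y-x)^3/3$. Likewise, two vectors in $\mathcal U(K,1)$ have squared distance at least $D^3/3$ on any $D+1$ consecutive arms between their peaks, endpoints included.

By (F3), $c_\nu$ has at most one zero, and $\{c_\nu<1\}$ has diameter at most $24^{1/3}$. Thus $\kappa_p<3$. Taking $\ell=1$, $\nu=0$ and $f(t)=-|t-x|$ gives $\kappa_p>0$.

**Step 2: A deterministic search lemma.** A *weighted strategy* chooses weights $w_y\ge0$ in each batch and then sees numbers $\nu_y$ at the arms of positive weight. The *energy* of the batch under $\mu$ is $\frac12\sum_yw_y(\nu_y-\mu_y)^2$.

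**Lemma 1.** *Fix integers $i,m\ge1$ and $\eta\in(0,1)$. The following holds for all sufficiently large $B$, uniformly in $K$. Suppose at most $m$ intervals $J_u$ of arms carry credits $e_u\in[\eta,1]$, with*

$$\sum_u|J_u|\,e_u^{a_i}\le(1-\eta)\gamma_iB^{a_i}.$$

*Then some $i$-batch strategy of total weight at most $B$ outputs the peak of $\mu\in\mathcal U(K,1)$ whenever, for some $u$, the peak lies in $J_u$ and the total energy is less than $e_u$.*

*Proof.* After the first batch, let $\operatorname{cost}(k)$ be the infimum of its energy over vectors with peak $k$. Say that $(k,u)$ *survives* if $k\in J_u$ and $\operatorname{cost}(k)<e_u$. Under the stated condition the true peak survives. If nothing survives, the strategy stops.

*Base case $i=1$.* Give weight $4e_u$ to each arm within distance one of $J_u$, taking the maximum where these sets overlap. The total is at most $(1-\eta)B+8m\le B$.

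Let $(k,u)$ be a survivor of largest credit. Suppose an arm $k'\ne k$ also survives, and let $y$ be the neighbour of $k$ towards $k'$. Peak $k$ forces $\mu_k-\mu_y\ge1$, while peak $k'$ forces $\mu_k-\mu_y\le-1$. One of these ranges is at distance at least $1$ from $\nu_k-\nu_y$. That peak has cost at least $\frac12\cdot4e_u\cdot\frac12=e_u$, a contradiction. So $k$ is the only surviving arm.

*Inductive step.* Put $p=a_{i-1}$, $B'=3pB/(3p+1)$ and $\beta=(1-\eta/2)^{1/3}$. Define

$$\sigma_u=\frac{\beta\gamma_{i-1}B'^p}{\kappa_pe_u^p},\qquad w^{(u)}=\frac{e_u}{\sigma_u^3},\qquad D_u=\lceil3\sigma_u/\eta\rceil.$$

Give weight $w^{(u)}$ to each arm within distance $D_u$ of $J_u$, again taking maxima. In this proof, $o(1)$ refers to $B\to\infty$ and is uniform in $K$, the intervals and the observations. By (4), the total weight is at most

$$\sum_u(|J_u|+2D_u)w^{(u)}\le\frac{1-\eta}{\beta^3}\cdot\frac B{3p+1}+o(1)\le B-B'.$$

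Let $(k_0,u)$ be a survivor of largest credit, and write $\sigma=\sigma_u$. Let $W$ be the set of arms within distance $D_u$ of $k_0$. Every arm of $W$ has weight at least $w^{(u)}$.

All survivors lie in $W$. Indeed, two vectors of energy less than $1$ have weighted squared distance less than $8$. For peaks $k_0$ and $k\notin W$, (F3) makes this distance at least $w^{(u)}D_u^3/3\ge9$.

Number the arms of $W$ from $1$, and put $\ell=|W|/\sigma\le7/\eta$. Define $\nu(t)=\nu_y/\sigma$ on the cell $((y-1)/\sigma,y/\sigma]$. Given $\mu$ with peak $k\in W$, define on the same cells

$$f(t)=\begin{cases}\mu_y/\sigma+(t-y/\sigma),&y\le k,\\ \mu_y/\sigma-(t-y/\sigma),&y>k.\end{cases}$$

Then $f\in\mathcal H_{k/\sigma}$, and the triangle inequality gives

$$\sqrt{2c_\nu(k/\sigma)}\le\sqrt{2\operatorname{cost}(k)/e_u}+\sqrt\ell/\sigma.$$

Put $g=(1-c_\nu)_+$. Every survivor $k$ has $\operatorname{cost}(k)<e_u$. Its credit minus its cost is therefore at most $e_u\min\{1,g(k/\sigma)+o(1)\}$.

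Fix a small $\epsilon>0$. Apply (F1) with both monotone parts truncated at $1$. It splits $(0,\ell]$ into at most $2/\epsilon+1$ intervals, on each of which $g$ varies by at most $2\epsilon$. Give the arms $k$ with $k/\sigma$ in such an interval the new credit $e_u\min\{1,\sup g+\epsilon\}$, where the supremum is over that interval.

For large $B$, these credits dominate the remaining ones and lie in $[\eta\epsilon,1]$. The new intervals $J'_v$ and credits $e'_v$ satisfy

$$\sum_v|J'_v|(e'_v)^p\le e_u^p\big[\sigma(\kappa_p+3p\epsilon\ell)+2/\epsilon+1\big]=\beta\gamma_{i-1}B'^p\Big(1+\frac{3p\epsilon\ell}{\kappa_p}+o(1)\Big).$$

Since $\beta<1$, we can choose $\epsilon$ and then $\eta'\in(0,\eta\epsilon]$, depending only on $i$ and $\eta$, so that this is at most $(1-\eta')\gamma_{i-1}B'^p$. The induction hypothesis with weight $B'$ completes the strategy. ∎

**Step 3: Achievability.** For large $K$, apply Lemma 1 with the single interval $\{1,\dots,K\}$, credit $1$, and

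$$B=\big(K/((1-\eta)\gamma_r)\big)^{1/a_r}.$$

Put $\tau=(T-rK)/B$. Implement weight $w_y$ by $\lceil\tau w_y\rceil$ pulls, and let $\nu_y$ be their empirical mean. This uses at most $T$ pulls.

The total energy times $\tau\Delta^2$ is at most $\frac12\sum\xi^2$. The sum runs over at most $rK$ standardized empirical errors $\xi$, each conditionally 1-sub-Gaussian. For $\theta\in(0,1)$ and an independent standard Gaussian $N$,

$$\mathbb Ee^{\theta\xi^2/2}=\mathbb Ee^{\sqrt\theta\xi N}\le\mathbb Ee^{\theta N^2/2}=(1-\theta)^{-1/2}.$$

An error requires total energy at least $1$. Its probability is thus at most $(1-\theta)^{-rK/2}e^{-\theta\tau\Delta^2}$. Letting $T\to\infty$ and then $\theta\to1$ gives $E_r(K)\ge1/B$. As $\eta$ is arbitrary,

$$\liminf_{K\to\infty}K^{1/a_r}E_r(K)\ge\gamma_r^{1/a_r}.$$

**Step 4: Templates for the converse.** Write $p'$ for the conjugate exponent of $p$, with $1'=\infty$. Fix $\eta\in(0,1)$ and $2\le i\le r$, and put $p=a_{i-1}$.

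Choose $\ell_i$ and $\nu_i$ so that $g=(1-c_{\nu_i})_+$ nearly attains $\kappa_p$. Consider the density $\rho\propto g^{p-1}\mathbf 1\{g>0\}$, and put $A=\int\rho\,c_{\nu_i}$. Equality in Hölder's inequality gives $1-A=\|g\|_p\|\rho\|_{p'}$. Hence

$$A\|\rho\|_{p'}^{3p}=\frac{A(1-A)^{3p}}{(\int g^p)^3}\le\frac{(3p)^{3p}}{(3p+1)^{3p+1}(\int g^p)^3}.$$

Approximate $\rho$ in $L^1$ by step densities whose supremum is at most $(1+o(1))\|\rho\|_\infty$. This yields a density $\rho_i$ with finitely many steps such that $A_i=\int\rho_i\,c_{\nu_i}$ satisfies

$$\Gamma_i:=A_i\|\rho_i\|_{p'}^{3p}\le(1+\eta)\frac{(3p)^{3p}}{(3p+1)^{3p+1}\kappa_p^3}.$$

We have $A_i>0$ by Step 1. Define $\tilde\gamma_1=1/4$ and $\tilde\gamma_i=\tilde\gamma_{i-1}^3\Gamma_i$. By (4), $\tilde\gamma_r\le(1+\eta)^{a_{r-1}}\gamma_r$.

The templates are now fixed. In Steps 5–7, asymptotic notation refers to $K\to\infty$.

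**Step 5: Random nested windows.** Identify arm $y$ with the interval $(y-1,y]$. We draw windows $W_r\supset\dots\supset W_1$, starting from the uniform density $\pi_r$ on $(0,K]$. At stage $i$, given a step density $\pi_i$, proceed as follows.

- Put $V_i=\tilde\gamma_i^{1/a_i}\|\pi_i\|_{a_i'}$.
- Choose a step of $\pi_i$ with probability equal to its mass. Let $z$ be its height.
- If $i\ge2$, put $\sigma_i=(V_i/(A_iz))^{1/3}$ and use window length $\lfloor\ell_i\sigma_i\rfloor$. If $i=1$, use length $2$.
- Place $W_i$ uniformly among the intervals of arms of that length inside the chosen step.
- If $i\ge2$, let $\pi_{i-1}$ be the density $\rho_i$ stretched by $\sigma_i$, with its origin moved to the left end of $W_i$.

The numbers $V_i$ and $\sigma_i$ depend only on the finitely many choices of steps. By downward induction, $V_i\asymp K^{-1/a_r}$, the steps of $\pi_i$ have length $\asymp K^{a_i/a_r}$, and $\sigma_i\asymp K^{a_{i-1}/a_r}$. Each window is thus a vanishing fraction of its step. Given the earlier stages, each admissible position in a step of height $z$ has probability $(1+o(1))z$.

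For $i\ge2$ and $p=a_{i-1}$, we have

$$V_{i-1}=\tilde\gamma_{i-1}^{1/p}\sigma_i^{-1/p}\|\rho_i\|_{p'}=(\tilde\gamma_iz/V_i)^{1/(3p)}.$$

Given the earlier stages,

$$\mathbb Ez^{1/(3p)}=\int\pi_i^{1+1/(3p)}=(V_i^{3p+1}/\tilde\gamma_i)^{1/(3p)}.$$

So $V_r,V_{r-1},\dots,V_1$ is a martingale, with $V_r=(\tilde\gamma_r/K)^{1/a_r}$.

**Step 6: True and reference means.** For template $i$ and a point $x$, choose $f_x\in\mathcal H_x$ bounded as in (F2), with $\frac12\|\nu_i-f_x\|_2^2\le c_{\nu_i}(x)+1/K$. Let $C>0$ be such that $C/2$ bounds all $|\nu_i|$ and $|f_x|$. Put $h_r=2K$ and $h_{i-1}=h_i+C\sigma_i$. For the $y$-th arm of $W_i$, let $[f]_y$ denote $\sigma_i$ times the average of $f$ over $((y-1)/\sigma_i,y/\sigma_i]$.

The true means are as follows.

- Left of $W_r$, put $\mu_y=y$. Right of $W_r$, put $\mu_y=K-y$.
- On $W_i\setminus W_{i-1}$, use $h_i+[f_x]_y$, where $\sigma_ix$ is the number of arms of $W_i$ to the left of $W_{i-1}$.
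- On $W_1$, use $(h_1+1,h_1)$ or $(h_1,h_1+1)$, according to a fair coin.

Cell averaging preserves the slope constraints. For large $K$, the means in each window exceed all means outside it by at least $1$. Hence $\mu\in\mathcal U(K,1)$.

The reference vector $\mu^{(i)}$ equals $\mu$ outside $W_i$. On $W_i$ it equals $h_i+[\nu_i]_y$ if $i\ge2$, and $h_1+1/2$ if $i=1$. It is determined by stages $r,\dots,i$.

**Step 7: Expected cost.** Fix a deterministic policy. Let $\mathbb P$ be the joint law of the construction and the observations under the true means. Let $\mathbb Q$ be the law in which means $\mu^{(i)}$ are used when $i$ batches remain.

Let $L_{i,y}$ be the larger value of $\frac12(\mu^{(i)}_y-\mu_y)^2$ over the two outcomes of the coin. It vanishes outside $W_i$, and $\sum_yL_{1,y}=1/4$. For $i\ge2$, apply Jensen's inequality on $W_i\setminus W_{i-1}$ and the bound $L_{i,y}=O(\sigma_i^2)$ on $W_{i-1}$. This gives

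$$\sum_yL_{i,y}\le\sigma_i^3\big(c_{\nu_i}(x)+o(1)\big).$$

By (F1), $c_{\nu_i}$ is Riemann integrable. Given stages $r,\dots,i$, the mean of the right side is therefore $(1+o(1))A_i\sigma_i^3$.

Now condition on stages $r,\dots,i+1$. Given the chosen step, the sequence $L_{i,y}$, read from the left end of $W_i$, is independent of the position of $W_i$. A fixed arm lies inside at most one step. Summing over the positions in that step gives

$$\mathbb E[L_{i,y}\mid\text{stages }r,\dots,i+1]\le(1+o(1))V_i,\tag{7}$$

because $zA_i\sigma_i^3=V_i$ for $i\ge2$ and $z/4\le V_1$ for $i=1$.

Let $T_i$ be the size of the batch taken when $i$ batches remain. Let $Z$ be the sum of $L_{i,y}$ over all pulls. Under $\mathbb Q$, given stages $r,\dots,i+1$, the choice of that batch is independent of the later stages. By (7) and the martingale property,

$$\mathbb E_{\mathbb Q}Z\le(1+o(1))\sum_i\mathbb E_{\mathbb Q}[T_iV_i]=(1+o(1))\sum_i\mathbb E_{\mathbb Q}[T_iV_1]\le(1+o(1))TV_r.$$

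This holds uniformly in $T$ and in the policy.

**Step 8: Change of measure.** Fix $K$ so large that $\mathbb E_{\mathbb Q}Z\le(1+\eta)TV_r$. By Markov's inequality, $\mathbb Q(Z\le(1+2\eta)TV_r)\ge\eta/3$. Under $\mathbb Q$, the coin is independent of the windows, the observations and $Z$. So the event

$$\Omega=\{Z\le(1+2\eta)TV_r,\ \hat k\ne k^*\}$$

has $\mathbb Q(\Omega)\ge\eta/6$.

Let $b_s$ be $\Delta$ times the difference between the reference and true means at pull $s$. Then

$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_sb_s\xi_s+\frac12\sum_sb_s^2,$$

where the $\xi_s$ are the standardized noises under $\mathbb Q$. The second term is at most $\Delta^2Z$. The first is a martingale sum with variance $O(T)$, so it exceeds $T^{2/3}$ with probability $O(T^{-1/3})$. Therefore

$$\mathbb P(\Omega)\ge\big(\eta/6-O(T^{-1/3})\big)\exp\{-(1+2\eta)\Delta^2TV_r-T^{2/3}\}.$$

Thus $\bar E_r(K)\le(1+2\eta)(\tilde\gamma_r/K)^{1/a_r}$ for all large $K$. Letting $\eta\to0$ and combining with Step 3 proves both limits.

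**Step 9: Bounds on $\gamma_2$.** Replacing $\nu(t)$ on $[0,1]$ by $\ell\nu(t/\ell)$ on $[0,\ell]$ multiplies $\int c_\nu$ by $\ell^4$.

Take $\nu(t)=\frac95t(1-t)$ on $[0,1]$. Fit it by $t$ plus the best constant on $(0,x)$, and by $-t$ plus the best constant on $(x,1)$. The squared error on the left is

$$\tfrac4{75}x^3-\tfrac6{25}x^4+\tfrac{36}{125}x^5,$$

which integrates to $1/75$. By symmetry, $\int_0^1c_\nu\le1/75$. Hence $\kappa_1\ge\max_{\ell>0}(\ell-\ell^4/75)$.

For the other direction, let $\nu$ be any bounded measurable function on $[0,1]$. Put

$$m_x(t)=\begin{cases}t^2(x-t),&t\le x,\\-(1-t)^2(t-x),&t>x.\end{cases}$$

For $f\in\mathcal H_x$, integration by parts on each side of $x$ gives $-\int m_x'f\ge\int|m_x|$. Hence

$$\int|m_x|+\int m_x'\nu\le\|m_x'\|_2\sqrt{2c_\nu(x)}.$$

Integrate over $x$. The term containing $\nu$ vanishes, because $\int_0^1m_x(t)\,dx=0$ for every $t$. Since $\iint|m_x|=1/30$ and $\iint(m_x')^2=2/45$, Cauchy–Schwarz gives $\int_0^1c_\nu\ge1/80$.

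Now take any $\ell$ and $\nu$, and suppose $S=\{c_\nu<1\}$ has measure $s>0$. Let $\phi$ be the increasing map on $(0,s)$ that carries Lebesgue measure to Lebesgue measure on $S$. It does not decrease distances, so $f\in\mathcal H_{\phi(x)}$ implies $f\circ\phi\in\mathcal H_x$. Therefore

$$\int_Sc_\nu\ge\int_0^sc_{\nu\circ\phi}\ge s^4/80,$$

and $\kappa_1\le\max_{s>0}(s-s^4/80)$.

Finally, $\big(\max_{s>0}(s-s^4/b)\big)^3=27b/256$ for $b>0$, and (4) gives $1/\gamma_2=64\cdot256\,\kappa_1^3/27$. So $1/\gamma_2$ lies between $64\cdot75=4800$ and $64\cdot80=5120$. ∎

## REFERENCES

[1] D. Ghosh, M. K. Hanawal, and N. Zlatanov, "UB3: Fixed budget best beam identification in mmWave massive MISO via pure exploration unimodal bandits," 2024.

[2] D. Ghosh, M. K. Hanawal, and N. Zlatanov, "Fixed budget best arm identification in unimodal bandits," *Trans. Mach. Learn. Res.*, 2024.

[3] J. Y. Yu and S. Mannor, "Unimodal bandits," in *Proc. ICML*, 2011.

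[4] J. Cheshire, P. Ménard, and A. Carpentier, "Problem dependent view on structured thresholding bandit problems," in *Proc. ICML*, 2021.

[5] R. Poiani, M. Jourdan, E. Kaufmann, and R. Degenne, "Best-arm identification in unimodal bandits," in *Proc. AISTATS*, 2025.

[6] K. Balagopalan et al., "Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors," arXiv:2602.03972, 2026.

[7] M. Avriel and D. J. Wilde, "Optimal search for a maximum with sequences of simultaneous function evaluations," *Management Science*, 1966.

[8] R. M. Karp and W. L. Miranker, "Parallel minimax search for a maximum," *J. Combin. Theory*, 1968.

[9] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, 2016.

[10] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *Proc. NeurIPS*, 2019.

[11] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," in *Proc. COLT*, 2017.

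[12] R. Tang, M. Banerjee, G. Michailidis, and S. Mankad, "Two-stage plans for estimating the inverse of a monotone function," *Technometrics*, 2015.

[13] E. R. Berlekamp, "Block coding with noiseless feedback," Ph.D. dissertation, MIT, 1964.

[14] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," in *Proc. NeurIPS*, 2022.
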